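\documentclass[pre,onecolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{The}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Cla}{Claim}
\newtheorem*{Rem}{Remark}

\def\P{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\XX{\mathcal{X}}
\def\NN{\mathcal{N}}
\def\EE{\mathbf{E}}
\def\hmu{h_\mu}

\begin{document}

\title{A Characterization of Finite-Alphabet Processes with Countable-State Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the stationary, ergodic, finite-alphabet processes generated by
invariant hidden Markov models with countably many states. There are two
equivalent criteria, and neither mentions hidden states. The first is that the
process is an equilibrium state of a potential, possibly unbounded or infinite
in places, whose variations from below are summable along almost every
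realization. The second is that the entropy rate rises at most linearly under
perturbations that preserve word probabilities up to some length and may break
longer words only on some set of positions of positive density. No mixing,
positivity, or continuity is assumed.
\end{abstract}

\maketitle

\section{Introduction}

Every stationary finite-alphabet process is the output of an invariant hidden
Markov model (HMM) if uncountably many states are allowed. The processes that
need only finitely many states were characterized by Heller \cite{Heller}; see
Ref.~\cite{BP} for a review. Our subject is the class in between. Which
processes have an invariant generator with \emph{countably} many states?

The usual measure of memory does not decide the question. Travers and
Crutchfield \cite{TC} built an ergodic process with a countable-state generator
and infinite excess entropy, and D\k{e}bowski \cite{Deb} showed that the block
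mutual information of such a process can grow as a power. In the other
direction, Berbee and Bradley \cite{BB} found a countably valued process with a
very strong mixing property that is not a function of any Harris chain.
Sufficient conditions go back to Lalley \cite{Lalley} and Berbee \cite{Berbee};
see also Ref.~\cite{CFF}. They require the next-symbol probabilities to have
uniformly summable variations. This is far from necessary, since those
probabilities can be discontinuous even for a two-state HMM. We know of no
earlier condition that is both necessary and sufficient.

We give two, valid for every ergodic finite-alphabet process. The first shows
that the classical condition becomes necessary after two changes. The logarithm
of the next-symbol probability is replaced by any extended-real potential having
the process as an equilibrium state, and summability is required only along
typical realizations. The second involves only word probabilities and entropy
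rates. It asks for the finiteness of a relative of the excess entropy, which we
call the \emph{splicing entropy}. The nonergodic case reduces to the ergodic one.

The hard direction is to build the potential from the generator. Every ergodic
process is an equilibrium state of some continuous potential \cite{Ruelle}, so
the content lies in the summability. Regular potentials are known for
finite-state HMMs under hypotheses on the transition graph \cite{CU}, and almost
sure convergence is the basis of the theory of weakly Gibbsian measures
\cite{KLR}. Here the generator is arbitrary. It may forbid words, never
synchronize, and have return times with no moment beyond the first.

Several of our tools are borrowed. The random bonds of Sec.~\ref{sec:bonds}
follow Fortuin and Kasteleyn \cite{FK}, and finding interactions by convex
duality is in the spirit of Israel \cite{Israel}. Approximation by infima over
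cylinders is as in Refs.~\cite{Berbee,CFF}. Section~\ref{sec:potential} uses
Kesten's decomposition into irreducible bridges \cite{Kesten} and Doeblin's
contraction argument. Appendix~\ref{app} uses the splitting of Athreya, Ney, and
Nummelin \cite{AN,Num} and an analogue of the transition classes of Allahbakhshi
and Quas \cite{AQ}.

\section{Background}

\subsection{Excess Entropy and Splicing Entropy}

Let $\XX$ be a finite alphabet, $\Omega=\XX^{\Z}$, and $\tau$ the left shift.
Write $x[i,j)=x_i\ldots x_{j-1}$, and think of \emph{position} $i$ as lying
between $x_{i-1}$ and $x_i$. For a stationary law $\nu$ on $\Omega$, $\nu(w)$ is
the probability of the word $w$ and $h(\nu)$ is the entropy rate. The map $h$ is
affine and upper semicontinuous. Logarithms are natural. Standard results of
ergodic theory are used as in Ref.~\cite{Petersen}.

The process under study is $X=(X_t)$, with law $\P$ and entropy rate
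$\hmu=h(\P)$. Its \emph{excess entropy} is
\begin{align}
\EE=\sum_{t\ge1}\big(\hmu(t)-\hmu\big), \qquad
\hmu(t)=H[X_{t-1}\,|\,X_0\ldots X_{t-2}] ~.
\end{align}

\begin{Def}
Let $F\subset\Omega$ be a Borel set with $\P(F)>0$, and let $r\ge1$. Put
$\lambda(w)=0$ for $|w|\le r$, and
\begin{align}
\lambda(w)=\sum_{i=1}^{|w|-1}\P\big(X[0,|w|)=w,\ \tau^iX\in F\big)
\quad\text{for } |w|>r ~.
\end{align}
A stationary law $\nu$ is a \emph{$\theta$-perturbation} of $\P$ if
$\nu(w)\ge\P(w)-\theta\lambda(w)$ for every word $w$. The \emph{splicing
entropy} is
\begin{align}
\EE(F,r)=\sup\Big\{\frac{h(\nu)-\hmu}{\theta}:\ \theta>0,\
\nu \text{ a $\theta$-perturbation of } \P\Big\} ~.
\end{align}
\end{Def}

To see the reason for the name, cut a realization with probability $\theta$ at
each position $i$ with $\tau^iX\in F$. Occurrences of a word $w$ longer than $r$
are destroyed at rate at most $\theta\lambda(w)$, however the pieces are then
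spliced together. Note that a perturbation agrees with $\P$ on words of length
at most $r$, and that shrinking $F$ cannot increase $\EE(F,r)$.

\subsection{Hidden Markov Models}

\begin{Def}
A \emph{countable-state generator} of $\P$ consists of a finite or countably
infinite state set, nonnegative matrices $T^{(a)}$, $a\in\XX$, whose sum $T$ is
stochastic, and a probability vector $\pi=\pi T$, such that
$\P(w)=\pi T^{(w)}\mathbf 1$ for all words $w$. Here
$T^{(w)}=T^{(w_1)}\cdots T^{(w_n)}$ for $w=w_1\ldots w_n$.
\end{Def}

These are the invariant edge-emitting HMMs of Ref.~\cite{TC}. We write $S_t$ for
the state just before $X_t$ is emitted. After the states with $\pi_\sigma=0$ are
discarded, the chain splits into countably many irreducible, positive recurrent
classes, each with ergodic output. So an ergodic process that has a generator
has an irreducible one.

\subsection{Equilibrium States}

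A \emph{potential} is a Borel function $\phi:\Omega\to[-\infty,\infty]$. Its
local approximations and its \emph{lower variations} are
\begin{align}
\phi_n(x)=\inf\{\phi(x'):x'_i=x_i\text{ for }|i|<n\}, \qquad v_n=\phi-\phi_n ~,
\end{align}
the latter defined wherever $\phi$ is finite.

\begin{Def}
$\P$ is an \emph{equilibrium state} of $\phi$ if $\phi\in L^1(\P)$ and
$h(\nu)+\int\phi\,d\nu\le\hmu+\int\phi\,d\P$ for every stationary $\nu$ that
integrates the negative part of $\phi$. The potential has \emph{almost surely
summable lower variations} if
\begin{align}
\label{eq:summable}
\sum_{t\in\Z}\min\{1,v_{|t|}(\tau^tx)\}<\infty\quad\text{for $\P$-a.e. } x ~.
\end{align}
\end{Def}

\begin{Rem}
If $g$ is a kernel giving the next-symbol probabilities, then $\P$ is an
equilibrium state of $\log g$, by Gibbs' inequality. So uniformly summable
variations of $\log g$ are a special case of Eq.~(\ref{eq:summable}).
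\end{Rem}

\section{Characterization}

\begin{The}
\label{thm}
For a stationary, ergodic, finite-alphabet process $\P$, the following are
equivalent.
\begin{enumerate}
\item[(a)] $\P$ has a countable-state generator.
\item[(b)] $\P$ is an equilibrium state of a potential with almost surely
summable lower variations.
\item[(c)] $\EE(F,r)<\infty$ for some $r\ge1$ and some $F$ with $\P(F)>0$.
\end{enumerate}
When they hold, the potential can be taken lower semicontinuous, and for each
$\epsilon>0$ there are $F$ and $r$ with $\P(F)>1-\epsilon$ and
$\EE(F,r)\le\epsilon$.
\end{The}

We prove (b)$\Rightarrow$(c), (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b), in
that order. Until Sec.~\ref{sec:consequences}, $\P$ is ergodic.

\subsection{Local Increments: From a potential to finite splicing entropy}

\begin{Prop}
If (b) holds, then for each $\epsilon>0$ there are $F$ and $r$ with
$\P(F)>1-\epsilon$ and $\EE(F,2r)\le\epsilon$.
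\end{Prop}

\begin{proof}
By Eq.~(\ref{eq:summable}) and stationarity, $v_n\to0$ in probability. Since
$v_n$ decreases in $n$, the convergence is almost sure. Using
Eq.~(\ref{eq:summable}) again to dominate the terms with large $|t|$, we get
\begin{align*}
V_r(x):=\sum_{t\in\Z}v_{\max\{r,|t|\}}(\tau^tx)\longrightarrow0
\quad\text{a.s. as } r\to\infty ~.
\end{align*}
Choose $r$ so that $F=\{V_r\le\epsilon\}$ has probability greater than
$1-\epsilon$. Let $\nu$ be a $\theta$-perturbation for $(F,2r)$.

For $M,M'\ge0$ let $\chi(z)=\max\{-M,\min\{z,M'\}\}$, and put
$f_n=\chi(\phi_n)-\chi(\phi_{n-1})$. Then
$\chi(\phi)\ge\chi(\phi_r)+\sum_{n>r}f_n$, with equality $\P$-a.s. The first term
has the same integral under $\nu$ and $\P$. Each $f_n$ is a nonnegative function
of the symbols $x_i$ with $|i|<n$. Hence
\begin{align*}
\int\chi(\phi)\,d\P-\int\chi(\phi)\,d\nu
\le\theta\sum_{n>r}\sum_{|t|<n}\Ex\big[\mathbf 1_F(X)f_n(\tau^tX)\big]
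\le\theta\,\Ex[\mathbf 1_FV_r]\le\theta\epsilon ~.
\end{align*}
Taking $M'=0$ and $M\to\infty$ shows that $\nu$ integrates the negative part of
$\phi$. Letting both tend to infinity gives
$\int\phi\,d\nu\ge\int\phi\,d\P-\theta\epsilon$. Since $\P$ is an equilibrium
state, $h(\nu)-\hmu\le\theta\epsilon$.
\end{proof}

\subsection{Random Bonds: From finite splicing entropy to a generator}
\label{sec:bonds}

Duality turns the bound on the entropy rate into nonnegative weights on words.
We use the weights to tie symbols together at random. The untied positions break
the process into nearly independent blocks, and a limit makes them independent.

\begin{Prop}
\label{prop:bonds}
If (c) holds, then $\P$ has a countable-state generator. If
$\EE(\Omega,1)<\infty$, it has one in which some state has probability at least
$e^{-\EE(\Omega,1)}$.
\end{Prop}

\begin{proof}
Shrinking $F$, we may assume that $x[0,r-1)$ is a fixed word $z$ for all $x\in F$.
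For $r=1$ this word is empty and no shrinking is needed. Let $E=\EE(F,r)$, and fix
$\theta>0$. For stationary $\nu$ and a finitely supported function $J\ge0$ on
words, put
\begin{align*}
\Phi(\nu,J)=h(\nu)-\hmu+\sum_wJ(w)\big(\nu(w)-\P(w)+\theta\lambda(w)\big) ~.
\end{align*}
By definition $\sup_\nu\inf_J\Phi\le\theta E$. The function $\Phi$ is affine in
each variable and upper semicontinuous in $\nu$, which ranges over a compact
convex set. Under these conditions Kneser's minimax theorem \cite{Kneser} gives
$\sup\inf=\inf\sup$. So there is a $J$ with $\Phi(\nu,J)\le\theta(E+\theta)$ for
all $\nu$. Taking $\nu=\P$, or else dropping the term in $\lambda$, we find
\begin{align}
\label{eq:dual}
\sum_wJ(w)\lambda(w)\le E+\theta, \qquad
h(\nu)-\hmu+\sum_wJ(w)\big(\nu(w)-\P(w)\big)\le\theta(E+\theta) ~.
\end{align}

Given $X$, place a \emph{bond} on each occurrence of each word $w$ with $|w|>r$,
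independently, with probability $p_w=1-e^{-J(w)}$. The decorated process
$\widehat X$ is ergodic and has a finite alphabet. Call $i$ a \emph{break} if
$X[i,i+r-1)=z$ and position $i$ is interior to no bond. By Jensen's inequality
and Eq.~(\ref{eq:dual}), the density $\rho$ of breaks satisfies
\begin{align*}
\rho\ge c_\theta:=\P(F)\exp\big(-(E+\theta)/\P(F)\big) ~.
\end{align*}
Conditioned on a break at $0$, the decorated blocks $(B_j)$ between breaks form a
stationary sequence with mean length $1/\rho$. In particular $H[B_0]<\infty$.

Let $\widehat X'$ be the stationary concatenation of independent copies of $B_0$,
and let $\nu$ be the law of its symbols. If a block spells $b$, then $bz$ begins
with $z$. By induction, every block of $\widehat X'$ is followed by $z$.
Therefore $\nu$ agrees with $\P$ on words of length at most $r$, and the breaks of
$\widehat X'$ are exactly its block boundaries. Abramov's formula gives
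\begin{align*}
h(\widehat X')-h(\widehat X)=\rho\,I[B_0;B_{-1},B_{-2},\ldots] ~.
\end{align*}
In both processes, bonds on $w$ have frequency $b_w=p_w\P(w)$. Gibbs' inequality,
applied to the bonds given the symbols, yields
\begin{align*}
h(\widehat X')\le h(\nu)+\sum_{|w|>r}\big[-b_w\log p_w+(\nu(w)-b_w)J(w)\big] ~.
\end{align*}
The same relation holds with equality for $\widehat X$ and $\P$. Subtracting and
using Eq.~(\ref{eq:dual}),
\begin{align}
\label{eq:nearlyiid}
I[B_0;B_{-1},B_{-2},\ldots]\le\theta(E+\theta)/c_\theta ~.
\end{align}

Now let $\theta\to0$. The laws of the word spelled by $B_0$ are tight, since
their mean lengths are bounded. Along a subsequence they converge to a law $Q$ on
nonempty words with mean length $m\le1/c_0$. By Eq.~(\ref{eq:nearlyiid}) and
Pinsker's inequality, the words spelled by $B_1,\ldots,B_j$ converge in law to
$Q^{\otimes j}$ for each $j$. Since $\P(w)$ is at least the probability of
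seeing $w$ with a break at each end,
\begin{align}
\label{eq:dominated}
\P(w)\ge c_0\,Q^*(w), \qquad
Q^*(w):=\sum_j\ \sum_{w_1\cdots w_j=w}Q(w_1)\cdots Q(w_j) ~.
\end{align}

Let $\P'$ be the stationary concatenation of independent words drawn from $Q$.
Suppose $\P'(v)\ne\P(v)$ for some word $v$. Let $W_N$ be the set of length-$N$
words in which the frequency of $v$ is closer to $\P'(v)$ than to $\P(v)$.
Ergodicity gives $\P(W_N)\to0$. The law of large numbers and the elementary
renewal theorem give $\limsup_NQ^*(W_N)\ge1/m$. This contradicts
Eq.~(\ref{eq:dominated}), so $\P=\P'$.

Finally, $\P'$ has a generator whose state is the part of the current word not
yet emitted. The empty state has stationary probability $1/m\ge c_0$.
\end{proof}

\subsection{Multiscale Expansion: From a generator to a potential}
\label{sec:potential}

If $\P$ lives on an orbit of period $p$, take $\phi(x)=0$ when
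$\P(x[-p,p+1))>0$ and $\phi(x)=-\infty$ otherwise. This satisfies (b). From now
on $\P$ has a generator and does not live on a periodic orbit.

The plan is as follows. We first replace word probabilities by a sum $Z$ over
paths that nearly factorizes at a positive density of positions, whatever the
endpoints. We then assemble $Z$ one length scale at a time. The potential
collects the resulting increments of $\log Z$. Factorization makes each increment
nearly local, and Kac's formula makes the errors summable over scales.

The generator enters only through the next proposition, proved in App.~\ref{app}.

\begin{Prop}
\label{prop:cuts}
For each $\eta\in(0,1)$ there are an integer $d\ge1$, a constant $C_0\ge1$, a
cylinder set $K$ with $\P(K)>0$, weights $y$, and a random set $\xi\subset\Z$,
jointly stationary with $X$, that have the following properties. Call $t$ a
\emph{candidate} for $x\in\Omega$ if $\tau^tx\in K$.
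\begin{enumerate}
\item No two candidates are adjacent, $\xi$ consists of candidates, and
$\P(0\in\xi\,|\,X\in K)\ge1-\eta$.
\item For every $x\in\Omega$, each finite nonempty set $A$ of candidates has a
weight $y(A)\ge0$. The weights commute with the shift and depend only on symbols
within a fixed distance of $[\min A,\max A]$. Also $y(\{t\})=1$, and
$y(A)=y(A\cap(-\infty,t])\,y(A\cap[t,\infty))$ for $t\in A$.
\item Let $Y(i,j)$ be the total weight of the sets with minimum $i$ and maximum
$j>i$. Given $X$ and $\xi\setminus(i,j)$, with $i,j\in\xi$, the set
$\xi\cap[i,j]$ has law $y(\cdot)/Y(i,j)$.
\item $Y(i,j)^{1/d}\le C_0\,\P(x[i,j))$ for every $x\in\Omega$.
\item $\P\big(i,j\in\xi,\ Y(i,j)^{1/d}\le f(X[i,j))\big)\le C_0\sum_wf(w)$ for
every function $f\ge0$ on words of length $j-i$.
\end{enumerate}
\end{Prop}

Fix these objects for $\eta=10^{-4}$. Below, $C$ and $c$ are positive constants
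that may change from line to line. They do not depend on the sequence, the
position, or the scale. We use the following notation.
\begin{itemize}
\item A point $t$ of a set $A$ of candidates is \emph{$\rho$-dense} in $A$ if $A$
contains at least a fraction $\rho$ of the candidates in each interval $[p,t)$ and
each interval $(t,p]$. For finite $A$, only intervals in $[\min A,\max A]$ count.
\item The \emph{joints} of a finite set are its $\frac12$-dense points. It is a
\emph{bridge} if its two endpoints are joints.
\item $Z(i,j)$ is the total weight of the bridges from $i$ to $j$, and $q(i,j)$ is
that of the bridges with no joint in $(i,j)$. We set $Z(t,t)=1$ for every integer
$t$.
\item $\xi^*$ is the set of $\frac12$-dense points of $\xi$.
\item $U$ is the set of $t$ with
$\P(t\text{ is $\frac78$-dense in }\xi\,|\,X)\ge\frac56$, and $R$ is the set of
$\frac78$-dense points of $U$. Both are functions of $X$.
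\end{itemize}
A set is a bridge with joint $t$ exactly when its parts up to $t$ and from $t$ on
are both bridges. Its joints are then those of the two parts. So $Z(i,t)Z(t,j)$ is
the weight of the bridges with joint $t$, and
\begin{align}
\label{eq:paths}
Z(i,j)=\sum_{i=t_0<\cdots<t_m=j}q(t_0,t_1)\cdots q(t_{m-1},t_m) ~.
\end{align}
Likewise, $i,j\in\xi^*$ means that $\xi\cap[i,j]$ is a bridge from $i$ to $j$ and
that a condition on $\xi\setminus(i,j)$ holds. By Property 3, given $X$ and
$i,j\in\xi^*$, the set $\xi^*\cap[i,j]$ is therefore distributed in proportion to
the terms of Eq.~(\ref{eq:paths}). For $i<j$ in $U$ we have
\begin{align}
\label{eq:twothirds}
\P(i,j\in\xi^*\,|\,X)\ge\tfrac23, \qquad\text{and hence}\qquad
Z(i,j)\ge\tfrac23Y(i,j)>0 ~.
\end{align}
With Property 5 this gives
\begin{align}
\label{eq:rarelysmall}
\P\big(i,j\in U,\ Z(i,j)^{1/d}\le f(X[i,j))\big)\le C\sum_wf(w) ~.
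\end{align}

\begin{Cla}
\label{cla:factor}
$\P(0\in R)>0$. Almost surely, $Z(i,j)\le2Z(i,t)Z(t,j)$ for all $t\in R$ and all
$i<t<j$.
\end{Cla}

\begin{proof}
Apply the maximal ergodic inequality to the system induced on $K$, in each
direction. Given $X\in K$, the origin fails to be $\frac78$-dense in $\xi$ with
probability at most $17\eta$. So it lies outside $U$ with probability at most
$102\eta$, and outside $R$ with probability at most $17\cdot102\,\eta<1$.

Let $t\in R$, and let $A$ be a bridge from $i$ to $j$. Let $N$ be the number of
candidates in $[i,t)$. At most $N/8$ of them lie outside $U$, while $A$ contains at
least half of every initial run of them. So $A\cap U$ has a first point $p<t$, and
$[p,t)$ contains at least $3N/4$ candidates. The symmetric statement holds for the
last point $p'>t$ of $A\cap U$.

Group the bridges by $p$, $p'$, and their part outside $(p,p')$. Within a group,
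take for the middle part any set from $p$ to $p'$ in which $p$, $t$, and $p'$ are
$\frac78$-dense. We claim the result is a bridge with joint $t$. For $i\le s<p$ it
has at least $\frac78\cdot\frac34N\ge\frac12N$ points in $[s,t)$, and similarly on
the right. So $t$ is a joint. Splitting intervals $(i,s]$ at $p$ and $t$ shows that
$i$ is a joint, and similarly so is $j$.

Since $p,t,p'\in U$, all three are $\frac78$-dense in $\xi$ with conditional
probability at least $\frac12$. By Property 3, these middle parts have total weight
at least $\frac12Y(p,p')$. Thus at least half the weight of each group comes from
bridges with joint $t$.
\end{proof}

The set $R$ cannot be recognized from finitely many symbols, and $Z$ may vanish.
We therefore introduce local substitutes, defined for every $x\in\Omega$. Call $t$
\emph{$k$-sturdy} if $Z(i,j)\le2Z(i,t)Z(t,j)$ whenever $i<t<j$ and $j-i\le2^k$. Fix
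$\kappa\ge4d$ so large that $C_0|\XX|\sum_{g\ge1}(2g)^{-\kappa/d}\le\frac12$. For
$k\ge1$, an interval $[t,t')$ is a \emph{$k$-bracket} if
$2^{k-1}\le t'-t\le2^k$, both $t$ and $t'$ are $k$-sturdy, $Z(t,t')>0$, and
\begin{align}
\label{eq:bracket}
Z(t,s_1)\,Z(s_1+1,s_2)\cdots Z(s_m+1,t')
\le Z(t,t')\Big[2^k\prod_{l=2}^m2(s_l-s_{l-1})\Big]^\kappa
\end{align}
for all $m\ge1$ and $t\le s_1<\cdots<s_m<t'$. The \emph{level} $\ell(s)$ of a site
$s$ is the least $k$ such that $s$ lies in a $k$-bracket, or $\infty$ if there is
none. Whether $\ell(s)=k$ depends only on the symbols within $2^{k+1}+C$ of $s$.

\begin{Cla}
\label{cla:levels}
Almost surely all levels are finite, and $2^{\ell(s)}=o(|s|)$ as $|s|\to\infty$.
\end{Cla}

\begin{proof}
If Eq.~(\ref{eq:bracket}) fails, Property 4 gives $Z(t,t')^{1/d}\le f(x[t,t'))$,
where
\begin{align*}
f(w)=\sum_{m\ge1}\ \sum_{s_1<\cdots<s_m}
\Big[2^k\prod_{l=2}^m2(s_l-s_{l-1})\Big]^{-\kappa/d}\ \prod_{l=0}^mC_0\,\P(w_l)
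\end{align*}
and $w_0,\ldots,w_m$ are the pieces of $w$ left after the sites $s_l$ are removed.
The sum of $\prod_l\P(w_l)$ over $w$ is $|\XX|^m$, and there are at most $2^k$
choices of $s_1$. By the choice of $\kappa$, $\sum_wf(w)\le C2^{-3k}$.

Fix $M$. There are $O(4^k)$ pairs $t<t'$ within $(M+1)2^k$ of the origin. By
Eq.~(\ref{eq:rarelysmall}) and Borel--Cantelli, for large $k$ all such pairs in $U$
with $t'-t\le2^k$ satisfy Eq.~(\ref{eq:bracket}). By the ergodic theorem the gaps
of $R$ in this range are $o(2^k)$. So for large $k$, every $s$ with $|s|\le M2^k$
lies in a $k$-bracket with ends in $R$.
\end{proof}

A \emph{network} $\NN$ is a set of directed edges on $\Z$ of two kinds:
\emph{links} $(i,j)$ of weight $q(i,j)$, and \emph{patches} $(s,s+1)$ of weight
$1$. The patch $(s,s+1)$ is said to be at site $s$. Let $Z_\NN(a,b)$ be the sum,
over paths in $\NN$ from $a$ to $b$, of the product of the edge weights. For
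$k\ge1$ and $u\in\Z$ define two networks.
\begin{itemize}
\item $\mathcal A_{k,u}$ has all links of length at most $2^{k-1}$, the links of
length at most $2^k$ that end at or before $u$, and patches at the sites of level
at least $k$.
\item $\mathcal B_{k,u}$ has all links of length at most $2^k$, and patches at the
sites of level greater than $k$ and at the sites $s\ge u$ of level $k$.
\end{itemize}
The \emph{addition} $(k,u)$ changes $\mathcal A_{k,u-2^k}$ into $\mathcal A_{k,u}$.
The \emph{deletion} $(k,u)$ changes $\mathcal B_{k,u-2^k}$ into $\mathcal B_{k,u}$.
We call both \emph{moves}. A move alters only edges inside $[u-2^{k+1},u]$.

On a finite interval, fix a residue class of $u$ modulo $2^k$. Performing the
additions from left to right, and then the deletions, leads from
$\mathcal A_{k,-\infty}$ to $\mathcal A_{k+1,-\infty}$. The starting network
$\mathcal A_{1,-\infty}$ has $Z_\NN\equiv1$, since links of length $1$ have weight
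zero. For a move $\omega$ from $\NN$ to $\NN'$ put
\begin{align*}
I_\omega(a,b)=\log\frac{Z_{\NN'}(a,b)}{Z_\NN(a,b)} ~,
\end{align*}
considering only pairs with $Z_\NN(a,b)>0$. For an addition, $I_\omega\ge0$.

Each of these networks contains, along with any link, all links inside it. If $t$
is $k$-sturdy, a link of the network passing over $t$ has
$q(i,j)\le Z(i,j)-Z(i,t)Z(t,j)\le Z(i,t)Z(t,j)$. There are at most $4^k$ such
links. Hence, whatever patches are present,
\begin{align}
\label{eq:crude}
Z_\NN(a,b)\le(1+4^k)\,Z_\NN(a,t)Z_\NN(t,b), \qquad a\le t\le b ~.
\end{align}
Finally, a \emph{$k$-pair} is a pair of sites $s<s'$ of level $k$ with only sites
of lower level between them.

\begin{Cla}
\label{cla:cost}
For the deletion $(k,u)$, and for $a\le u-2^{k+1}$ and $b\ge u+2^k$,
\begin{align*}
0\ge I_\omega(a,b)\ge-C\Big(k+\sum\log 2(s'-s)\Big) ~,
\end{align*}
where the sum is over the $k$-pairs in $[u-2^{k+1},u+2^k]$. If the same extra
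patches are added to both networks, the lower bound $-C2^k$ holds.
\end{Cla}

\begin{proof}
Cover the deleted sites by a minimal family of $k$-brackets. No site lies in three
of them, so there are at most $12$. It suffices to bound the effect of removing all
patches from one bracket $[t,t')$. Suppose they lie among $s_1<\cdots<s_m$. Apply
Eq.~(\ref{eq:crude}) at $t$ and $t'$, and sum Eq.~(\ref{eq:bracket}) over the
subsets of patches a path may use. The right side of Eq.~(\ref{eq:bracket}) is
largest for the full set, since $2(g+g')\le2g\cdot2g'$. So the removal divides
$Z_\NN(a,b)$ by at most
\begin{align*}
(1+4^k)^2\,2^m\Big[2^k\prod_{l=2}^m2(s_l-s_{l-1})\Big]^\kappa ~.
\end{align*}
This is always at most $e^{C2^k}$. Without extra patches we may take the $s_l$ to
be all sites of level $k$ in the bracket, because none of its sites has a higher
level. Consecutive $s_l$ are then $k$-pairs.
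\end{proof}

To \emph{pad} a network on $[a,b]$ at scale $L$, add patches at the first and last
$2^{L+2}$ sites of $[a,b)$. A deletion with $k\le L$ that changes the padded network
on $[a,b]$ satisfies the hypotheses of Claim~\ref{cla:cost}. By induction on the
moves, the padded versions of $\mathcal A_{k,u}$ and $\mathcal B_{k,u}$ have
$Z_\NN(a,b)>0$ for $k\le L$. So, for every $x$, each unpadded network has a path of
positive weight across any given interval. By Eq.~(\ref{eq:crude}), it follows
that $Z_\NN(a,b)>0$ for $a<b$ in $R$.

For a move $\omega$ with index $(k,u)$, and for $n\ge2^{k+1}$, define
\begin{align}
\Delta^n_\omega=\inf\{I_\omega(a,b):a\le u-n,\ b\ge u+n\}, \qquad
\Delta_\omega=\sup_n\Delta^n_\omega ~.
\end{align}
Then $\Delta^n_\omega$ is finite and nondecreasing in $n$. Split each path at its
first vertex $a'>u-n-2^k$ and its last vertex $b'<u+n+2^k$. This gives
\begin{align}
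\label{eq:split}
Z_\NN(a,b)=\sum_{a',b'}f(a')\,Z_\NN(a',b')\,f'(b') ~,
\end{align}
where $a'\le u-n$, $b'\ge u+n$, and $f,f'\ge0$ are the same for $\NN$ and $\NN'$.
So the infimum may be restricted to $a,b$ within $n+2^k$ of $u$. In particular,
$\Delta^n_\omega$ depends only on the symbols within $n+3\cdot2^k+C$ of $u$. It also
remains a lower bound if both networks receive the same extra patches at distance
greater than $n+2^k$ from $u$.

We can now define the potential. Let $A_k(x)\ge0$ and $B_k(x)\le0$ be the values of
$\Delta_\omega$ for the addition and the deletion $(k,0)$. Let $N_{k,u}(x)$ be the
number of sites of level $k$ in $[u-2^k,u)$. Put $\phi(x)=-\infty$ if
$\ell(0)=\infty$. Otherwise, with $\ell=\ell(0)$, put
\begin{align}
\label{eq:phi}
\phi(x)=\frac1d\Bigg[\sum_{k\ge1}2^{-k}A_k(x)
+2^{-\ell}\sum_{u=1}^{2^\ell}\frac{B_\ell(\tau^ux)}{N_{\ell,u}(x)}\Bigg] ~.
\end{align}
Thus the cost of a deletion is shared among the sites whose patches it removes. The
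functions $A_k$ and $B_k$ are suprema of locally constant functions, and the sets
$\{\ell(0)=k\}$ are open. So $\phi$ is lower semicontinuous. We also write
$\psi=\sum_k2^{-k}(A_k+B_k)$.

\begin{Cla}
\label{cla:upper}
Let $\nu$ be stationary, with $\ell(0)<\infty$ $\nu$-a.s. Then
$\phi,\psi\in L^1(\nu)$ and
$\int\phi\,d\nu=\frac1d\int\psi\,d\nu\le-h(\nu)$.
\end{Cla}

\begin{proof}
We first bound the negative terms. Let $g_k=s'-s$ if there is a $k$-pair with
$s\le0<s'$. By Claim~\ref{cla:cost} and stationarity,
\begin{align*}
\sum_k2^{-k}\int|B_k|\,d\nu\le C\sum_kk2^{-k}+C\int\sum_k\frac{\log2g_k}{g_k}\,d\nu ~,
\end{align*}
where the last sum is over the $k$ for which $g_k$ exists. If $k'<k$ are two such
values, the $k$-pair encloses the $k'$-pair and so encloses a whole $k'$-bracket.
Thus $g_k\ge2^{k'-1}$, and the $j$th term has $g_k\ge2^{j-2}$. The integrand is
therefore bounded. By stationarity, the second term in the brackets of
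Eq.~(\ref{eq:phi}) has integral $\sum_k2^{-k}\int B_k\,d\nu$. It remains to show that
$\frac1d\int\psi\,d\nu\le-h(\nu)$.

Fix $L$ and $n\ge2^{L+1}$. On $[0,N]$, padded at scale $L$, perform the moves with
$k\le L$ and $u\in2^k\Z$. Let $W>0$ be the final value of $Z_\NN(0,N)$. Each move
well inside the interval increases $\log Z_\NN(0,N)$ by at least $\Delta^n_\omega$,
which is a bounded function of $x$. The number of other moves that have any effect
is bounded independently of $N$, and each contributes at least $-C2^L$. Taking
expectations, and letting $N\to\infty$ and then $n\to\infty$,
\begin{align}
\label{eq:lowerW}
\sum_{k\le L}2^{-k}\int(A_k+B_k)\,d\nu\le\liminf_{N\to\infty}\frac1N\int\log W\,d\nu ~.
\end{align}

Let $D$ be the random set of sites in $[0,N)$ that still have patches. Sort the paths
by the set $D'\subset D$ of patches they use. Property 4 gives
$W^{1/d}\le f_D(x[0,N))$, where $f_D(w)=\sum_{D'\subset D}\prod_lC_0\P(w_l)$ and the
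$w_l$ are the pieces of $w$ left after removing $D'$. Since
$\sum_wf_D(w)=C_0(1+C_0|\XX|)^{|D|}$, Gibbs' inequality conditional on $D$ yields
\begin{align*}
H_\nu\big[X[0,N)\big]+\frac1d\int\log W\,d\nu\le H_\nu[D]+C\int(1+|D|)\,d\nu ~.
\end{align*}
Put $\delta_L=\nu(\ell(0)>L)$, and let $H_2$ be the binary entropy function. The
right side is at most $N(H_2(\delta_L)+C\delta_L)+C2^L$. Combine this with
Eq.~(\ref{eq:lowerW}) and let $L\to\infty$, so that $\delta_L\to0$.
\end{proof}

We must still prove equality for $\P$ and verify Eq.~(\ref{eq:summable}). Both follow
from one estimate, for which we need Eq.~(\ref{eq:crude}) with a constant independent
of $k$. Let $G$ be the set of $t\in R$ such that, for every $k\ge k_0$, the range
$[t-2^{k+2},t+2^{k+2}]$ has two properties: all its sites have level less than $k$,
and any $2^{k-2}$ consecutive integers in it include a point of $R$. By
Claim~\ref{cla:levels} and the ergodic theorem, we can fix $k_0\ge2$ with
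$\P(0\in G)>0$.

\begin{Cla}
\label{cla:uniform}
There is a constant $\Gamma>1$ such that the following holds almost surely. Let
$t\in G$, and let $\NN$ be any $\mathcal A_{k,u}$ or $\mathcal B_{k,u}$. Then
\begin{align}
\label{eq:uniform}
Z_\NN(a,b)\le\Gamma\,Z_\NN(a,t)Z_\NN(t,b), \qquad a\le t\le b ~.
\end{align}
If $k\ge k_0$, then also $2^{-32}Z(i,j)\le Z_\NN(i,j)\le Z(i,j)$ for $i\le j$ within
$2^{k+2}$ of $t$.
\end{Cla}

\begin{proof}
Let $k\ge k_0$. There are no patches within $2^{k+2}$ of $t$, so $Z_\NN\le Z$ there.
At most $32$ points of $R$ cut $[i,j]$ into pieces of length at most $2^{k-1}$, on
which $Z_\NN=Z$. Claim~\ref{cla:factor} now gives the lower bound. Using that claim
once more at $t$, we obtain Eq.~(\ref{eq:uniform}) with constant $2^{65}$ for $a,b$
within $2^k$ of $t$. Splitting paths as in Eq.~(\ref{eq:split}) extends it to all
$a,b$. For $k<k_0$, use Eq.~(\ref{eq:crude}).
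\end{proof}

Call a move with index $(k,u)$ \emph{far} if $|u|\ge2^{k+6}$, and \emph{near}
otherwise.

\begin{Cla}
\label{cla:errors}
For a.e.\ $x$ there are numbers $e(\omega)\ge0$, with
$\sum_\omega2^{-k}e(\omega)<\infty$, such that all but finitely many moves satisfy
the following.
\begin{enumerate}
\item[(i)] If $\omega$ is far and $n=\lceil|u|/4\rceil$, then $\Delta_\omega$ and all
$I_\omega(a,b)$ with $a\le u-n$ and $b\ge u+n$ lie in
$[\Delta^n_\omega,\Delta^n_\omega+e(\omega)]$.
\item[(ii)] If $\omega$ is near, then $\Delta_\omega$ and all $I_\omega(a,b)$ with
$a<b$ in $G$ lie in $[0,e(\omega)]$.
\end{enumerate}
Moreover, for every move, $\Delta_\omega$ is finite and $I_\omega(a,b)$ is bounded
over $a<b$ in $G$.
\end{Cla}

\begin{proof}
Fix a move from $\NN$ to $\NN'$ and write $\rho=e^{I_\omega}$. Let $t$ be the last
point of $G$ with $t\le u-2^{k+1}$, and $t'$ the first with $t'\ge u$. For $a\le t$
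and $b\ge t'$, apply Eq.~(\ref{eq:uniform}) at $t$ and $t'$. It shows that
$Z_\NN(a,b)$ and $Z_{\NN'}(a,b)$ vanish together, and that otherwise
\begin{align}
\label{eq:compare}
\Gamma^{-2}\rho(t,t')\le\rho(a,b)\le\Gamma^2\rho(t,t') ~.
\end{align}
For an addition we also have
\begin{align}
\label{eq:comparesmall}
\rho(a,b)-1\le\Gamma^2\big(\rho(t,t')-1\big) ~.
\end{align}
Indeed, $Z_{\NN'}-Z_\NN$ counts the paths that use a new link, and
Eq.~(\ref{eq:uniform}) applies to their parts before the first new link and after the
last. For arbitrary $a<b$ in $G$, either $I_\omega(a,b)=0$ or the same inequalities
hold with $(t,t')$ replaced by $(\max\{a,t\},\min\{b,t'\})$. There are finitely many
such pairs, which proves the last assertion.

\emph{Contraction.} Suppose $t=t_0>\cdots>t_m$ and $t'=t'_0<\cdots<t'_m$ are points
of $G$, with spacings at least $2^k$ on each side. Let $O_l$ be the oscillation of
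$\rho(a,b)$ over $a\le t_l$ and $b\ge t'_l$. For $l\ge1$, split paths at their first
vertex $a'\ge t_l$ and last vertex $b'\le t'_l$. This expresses $\rho(a,b)$ as an
average of values $\rho(a',b')$ with $a'\le t_{l-1}$ and $b'\ge t'_{l-1}$. By
Eq.~(\ref{eq:uniform}), the pair $(t_l,t'_l)$ has weight at least $\Gamma^{-2}$ in
the average. Hence
\begin{align}
\label{eq:contract}
O_m\le(1-\Gamma^{-2})^mO_0 ~.
\end{align}

\emph{Regular moves.} Call the move \emph{regular} if $k\ge k_0$,
$t\ge u-3\cdot2^k$, and $t'\le u+2^k$. Then $t'-t\le2^{k+2}$, so a regular deletion
changes nothing. Define
\begin{align*}
\epsilon_{k,u}=\P\big(\xi^*\text{ has consecutive points } i<j \text{ with }
2^{k-1}<j-i\le2^k,\ u-2^k<j\le u\ \big|\ X=x\big) ~.
\end{align*}
Consider a regular addition and $a<b$ in $G\cap[t,t']$. By the description of
$\xi^*$ following Eq.~(\ref{eq:paths}), and by Eq.~(\ref{eq:twothirds}), the paths
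that use a new link have weight at most $\frac32\epsilon_{k,u}Z(a,b)$.
Claim~\ref{cla:uniform} then gives
\begin{align}
\label{eq:small}
0\le\rho(a,b)-1\le C\epsilon_{k,u} ~.
\end{align}
By Eq.~(\ref{eq:comparesmall}), this extends to all $a<b$ in $G$, and to all $a\le t$
and $b\ge t'$. Kac's formula for $\xi^*$ gives
\begin{align}
\label{eq:kac}
\sum_k\Ex\,\epsilon_{k,0}
\le2\sum_{g\ge1}g\,\P(-g\text{ and }0\text{ are consecutive in }\xi^*)\le2 ~.
\end{align}

\emph{The bounds.} Set
\begin{align*}
e(\omega)=Ce^{-c|u|/2^k}\times
\begin{cases}\epsilon_{k,u}&\text{if $\omega$ is regular,}\\1&\text{otherwise.}\end{cases}
\end{align*}
By the ergodic theorem, all but finitely many near moves are regular. So (ii) follows
from Eq.~(\ref{eq:small}). For large $|u|$, each of the intervals
$[u-|u|/4,\,u-|u|/8]$ and $[u+|u|/8,\,u+|u|/4]$ contains at least $c|u|$ points of
$G$. Hence, for all but finitely many far moves, Eq.~(\ref{eq:contract}) applies with
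$m\ge c|u|/2^k-1$ and with $t_m,t'_m$ within $|u|/4$ of $u$. Together with
Eq.~(\ref{eq:compare}), or Eq.~(\ref{eq:small}) in the regular case, this gives (i).

\emph{Summability.} Since $2^{-k}\sum_ue^{-c|u|/2^k}\le C$, the regular moves
contribute a sum with finite expectation, by Eq.~(\ref{eq:kac}). The moves with
$k<k_0$ contribute at most $Ck_0$. For any other move, $G$ has consecutive points $g$
and $g+M$ with $M\ge2^k$ and $|u-g|\le4M$. Each such gap accounts for finitely many
moves. All but finitely many gaps have $|g|\ge8M$, and such a gap contributes at most
\begin{align*}
C\sum_{k:\,2^k\le M}2^{-k}\sum_{|u|\ge|g|/2}e^{-c|u|/2^k}\le Ce^{-c|g|/(2M)} ~.
\end{align*}
Let $M_0$ be the first positive point of $G$. By stationarity, the sum of the right
side over all gaps has expectation at most $C\,\Ex[M_0;\,0\in G]$. This is finite by
Kac's formula.
\end{proof}

\begin{Cla}
\label{cla:summable}
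The potential $\phi$ satisfies Eq.~(\ref{eq:summable}).
\end{Cla}

\begin{proof}
Let $x$ be typical and $|t|$ large, and let $x'$ agree with $x$ on $(t-|t|,t+|t|)$. By
Claim~\ref{cla:levels}, the level $\ell=\ell(t)$ is the same for $x$ and $x'$, and so
are the counts $N_{\ell,u}$ for $t<u\le t+2^\ell$. So $\phi(\tau^tx)$ and
$\phi(\tau^tx')$ involve the same moves with the same coefficients. These moves are
the additions $(k,t)$ and the deletions $(\ell,u)$ with $t<u\le t+2^\ell$. The
deletions are far, and none of the moves is an exception in Claim~\ref{cla:errors}.

For a far move among them, $\Delta^n_\omega$ with $n=\lceil|u|/4\rceil$ depends only
on symbols where $x$ and $x'$ agree. Thus
$\Delta_\omega(x')\ge\Delta^n_\omega(x)\ge\Delta_\omega(x)-e(\omega)$. For a near
addition, $\Delta_\omega(x')\ge0\ge\Delta_\omega(x)-e(\omega)$. So
$v_{|t|}(\tau^tx)$ is at most the sum of the $e(\omega)$, weighted by their
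coefficients in Eq.~(\ref{eq:phi}). Summed over $t$, the coefficients of any one move
total at most $2^{-k}/d$. Claim~\ref{cla:errors} finishes the proof.
\end{proof}

\begin{Cla}
\label{cla:equality}
$\int\phi\,d\P=-\hmu$.
\end{Cla}

\begin{proof}
Let $0,N\in G$ with $N>0$. For each $k$, each kind of move, and each of the $2^k$
residue classes of $u$, the increments $I_\omega(0,N)$ telescope. After finitely many
scales, $[0,N]$ has all its links and no patches. Therefore
\begin{align*}
\log Z(0,N)=\sum_\omega2^{-k}I_\omega(0,N), \qquad
\sum_{u=1}^N\psi(\tau^ux)=\sum_{\omega:\,0<u\le N}2^{-k}\Delta_\omega ~.
\end{align*}
Compare the two sums term by term. For $u\le N/2$ use Claim~\ref{cla:errors} for $x$,
and for $u>N/2$ use it for $\tau^Nx$. Near moves are covered by (ii), and far moves
with $0<u\le N$ by (i). The other far moves do not affect $[0,N]$. The finitely many
exceptions contribute bounded amounts. So there is an a.s.\ finite function $V$ with
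\begin{align*}
\Big|\log Z(0,N)-\sum_{u=1}^N\psi(\tau^ux)\Big|\le V(x)+V(\tau^Nx) ~.
\end{align*}
By ergodicity, $V(\tau^Nx)$ stays bounded along infinitely many $N\in G$. By
Claims~\ref{cla:levels} and~\ref{cla:upper}, $\psi\in L^1(\P)$. So
$N^{-1}\log Z(0,N)\to\int\psi\,d\P$ along these $N$.

Now apply Eq.~(\ref{eq:rarelysmall}) with $f(w)=N^{-2}\P(w)$. By Borel--Cantelli,
$Z(0,N)^{1/d}>N^{-2}\P(x[0,N))$ for all large $N\in G$. The
Shannon--McMillan--Breiman theorem gives $\frac1d\int\psi\,d\P\ge-\hmu$.
Claim~\ref{cla:upper} gives the reverse inequality and identifies the left side with
$\int\phi\,d\P$.
\end{proof}

\begin{Prop}
If (a) holds, then (b) holds with a lower semicontinuous potential.
\end{Prop}

\begin{proof}
Any stationary $\nu$ that integrates the negative part of $\phi$ has
$\ell(0)<\infty$ a.s. So $\P$ is an equilibrium state by Claims~\ref{cla:upper}
and~\ref{cla:equality}. Summability is Claim~\ref{cla:summable}.
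\end{proof}

This completes the proof of Theorem~\ref{thm}.

\subsection{Consequences: Nonergodic processes and excess entropy}
\label{sec:consequences}

\begin{Cor}
A stationary finite-alphabet process has a countable-state generator if and only if
it is a finite or countable mixture of ergodic processes that satisfy (b) or,
equivalently, (c).
\end{Cor}

\begin{proof}
A generator decomposes into countably many irreducible ones. Conversely, a disjoint
union of generators generates the mixture.
\end{proof}

\begin{Cor}
For an ergodic finite-alphabet process,
$\EE(\Omega,r)\ge\sum_{t\ge r}(\hmu(t)-\hmu)$ for every $r$. In particular
$\EE\le\EE(\Omega,1)$. Consequently, the set $F$ in (c) cannot in general be taken
to be $\Omega$.
\end{Cor}

\begin{proof}
Let $\nu_t$ be the Markov approximation of order $t-1$. It agrees with $\P$ on words
of length at most $t$ and has entropy rate $\hmu(t)$. For $F=\Omega$ and $|w|>r$ we
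have $\lambda(w)=(|w|-1)\P(w)$. So $\frac1m\sum_{t=r}^{r+m-1}\nu_t$ is a
$\frac1m$-perturbation. Since $h$ is affine, letting $m\to\infty$ gives the bound.
The Branching Copy Process of Ref.~\cite{TC} is ergodic, has a countable-state
generator, and has $\EE=\infty$. For it, $\EE(\Omega,r)=\infty$ for all $r$.
\end{proof}

\section{Conclusion}

For an ergodic finite-alphabet process, the existence of a countable-state generator
can be stated entirely in terms of the observed sequences. It is equivalent to
almost surely summable lower variations of some potential for which the process is
an equilibrium state. It is also equivalent to finite splicing entropy on some set of
positive probability.

The second criterion explains how infinite excess entropy can coexist with countably
many states. Excess entropy is a lower bound for the splicing entropy when every
position may be cut. A generator exists as soon as the splicing entropy is finite for
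a positive density of positions, and that density can then be taken arbitrarily close
to one.

The theorem does not provide a decision procedure. The potential we construct is
two-sided and may be unbounded, and the generator we construct need not be unifilar.
Proposition~\ref{prop:bonds} bounds the probability of one state from below, but does
not control the state entropy $H[\pi]$. We leave open whether generators with
$H[\pi]<\infty$ have a similar characterization.

\appendix

\section{}
\label{app}

We prove Prop.~\ref{prop:cuts}. Take an irreducible generator, so that $\pi>0$ and
$(S_t,X_t)$ is ergodic.

\begin{proof}
\emph{The hidden path given the output.} The laws of the past and of the future given
a state are absolutely continuous with respect to their unconditional laws. The past
and future are also independent given the state. So for a.e.\ $x$ and all $i<j$ there
are functions $\alpha,\beta\ge0$ on the states with
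\begin{align}
\label{eq:posterior}
\P(S_i=\sigma_i,\ldots,S_j=\sigma_j\,|\,x)
=\alpha(\sigma_i)\prod_{t=i}^{j-1}T^{(x_t)}_{\sigma_t\sigma_{t+1}}\ \beta(\sigma_j) ~.
\end{align}
In particular, $S$ is a Markov chain given $x$. Let $\gamma_t$ be the conditional law
of $S_t$.

Let $S'$ be a conditionally independent copy of $S$ given $X$. By stationarity, the
set $\{t:S_t=S'_t\}$ is a.s.\ either empty or unbounded in both directions. So the
event that the two paths meet is determined by the times up to $t$, and also by the
times from $t$ on. By the Markov property, its probability given $(x,S_t,S'_t)$ is $0$
or $1$. In the first case, the laws of the chains started from these two states are
disjoint at every later time. In the second, their total variation distance tends to
zero, by coupling. The second case therefore defines an equivalence relation on the
support of $\gamma_t$.

The $\gamma_t$-mass of the class of $S_t$ equals
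$\P(\text{the paths meet}\,|\,X,S)$. This is shift invariant, and hence constant. So
there are $d$ classes, each of mass $1/d$, for some integer $d$. Almost surely, two
paths share a class at one time exactly when they do so at all times. Thus, given $x$,
the law of $S$ is a uniform mixture of $d$ laws, which we call \emph{strands}. The
state at any one time determines the strand. Given $S_0=\sigma$, the law of $S_n$
approaches in total variation its law under the strand of $\sigma$.

\emph{Labels.} Suppose $w$ is a word of length $n$, and that finitely supported,
nonnegative, nonzero column vectors $a^1,\ldots,a^d$ and row vectors $b^1,\ldots,b^d$
satisfy
\begin{align}
\label{eq:minor}
\sum_{l=1}^da^lb^l\le T^{(w)}\quad\text{entrywise} ~.
\end{align}
When $w$ occurs at $t$, give a hidden path the \emph{label} $l$ at $t$ with
probability $a^l(S_t)b^l(S_{t+n})/T^{(w)}_{S_tS_{t+n}}$, and the label $0$ with the
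remaining probability. Given $x$, draw one path from each strand and label the paths,
all independently. Call $t$ a \emph{cut} if the $d$ labels at $t$ are a permutation of
$1,\ldots,d$. We show that cuts can be made nearly certain.

Fix a small $\epsilon>0$, and let $\Sigma_t=\{\sigma:\gamma_t(\sigma)\ge\delta\}$.
Choose $\delta>0$ so that $\gamma_t(\Sigma_t)\ge1-\epsilon$ with probability greater
than $2/3$. For large $n\ge2$, there is then a set of $x$ of positive probability on
which this holds at both $t=0$ and $t=n$, and on which
\begin{align*}
\P(S_0=\sigma,S_n=\sigma'\,|\,x)\ge(1-\epsilon)\,d\,\gamma_0(\sigma)\gamma_n(\sigma')
\end{align*}
for all $\sigma\in\Sigma_0$ and $\sigma'\in\Sigma_n$ in the same strand. For such an
$x$, put $w=x[0,n)$ and take $\alpha,\beta$ from Eq.~(\ref{eq:posterior}) with
$(i,j)=(0,n)$. Let $a^l=(1-\epsilon)d\gamma_0/\alpha$ on the part of $\Sigma_0$ in
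strand $l$, and $b^l=\gamma_n/\beta$ on the part of $\Sigma_n$ in strand $l$. Let both
vanish elsewhere. Then Eq.~(\ref{eq:minor}) holds, and the path of strand $l$ receives
label $l$ with probability at least $(1-\epsilon)(1-d\epsilon)^2$. For small
$\epsilon$, the origin is therefore a cut with conditional probability greater than
$1-\eta/2$.

This remains true after rounding the vectors down to nearby rational ones. There are
then only countably many choices of $(w,a,b)$. So a single choice works on a set
$K'\subset\{x[0,n)=w\}$ with $\P(K')>0$. Fix that choice. Almost every point of $K'$
is nonperiodic. By martingale convergence, a long central cylinder $K$ around a
typical such point has $\P(K'|K)\ge1-\eta/2$, determines $x[0,n)=w$, and cannot occur
twice at a distance less than $n$. Label the paths at all candidates, and let $\xi$ be
the set of cuts. Property 1 follows.

\emph{Weights.} Put $\Lambda_l=a^lb^l$ and $\Lambda_0=T^{(w)}-\sum_la^lb^l$. Let
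$i=t_0<\cdots<t_m=j$ be consecutive candidates for any $x\in\Omega$, and let
$z_p=x[t_{p-1}+n,t_p)$. A label sequence $(l_0,\ldots,l_m)$ with $l_0,l_m\ne0$ is
given the weight
\begin{align}
\label{eq:labelweight}
b^{l_0}\,T^{(z_1)}\Lambda_{l_1}T^{(z_2)}\cdots\Lambda_{l_{m-1}}T^{(z_m)}\,a^{l_m} ~.
\end{align}
For $A$ with minimum $i$ and maximum $j$, consider the $d$-tuples of label sequences
in which the $l$th sequence starts with $l$ and the labels form a permutation exactly
at the points of $A$. Let $y(A)$ be the sum, over these tuples, of the product of
their $d$ weights. Put $y(\{t\})=1$. Since $\Lambda_l=a^lb^l$ for $l\ne0$, the sum
factorizes at each point of $A$. This is Property 2. Summing over $A$ shows that
$Y(i,j)$ is the permanent of the matrix
\begin{align*}
M_{ll'}=b^l\,T^{(x[i+n,j))}a^{l'}, \qquad 1\le l,l'\le d ~.
\end{align*}

For Property 3, suppose $i,j\in\xi$. Condition on $x$, on the states of all $d$ paths
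up to time $i$ and from time $j+n$ on, and on their labels outside $(i,j)$. By
Eq.~(\ref{eq:posterior}), the remaining labels of the paths are independent, with laws
proportional to Eq.~(\ref{eq:labelweight}). The paths match the labels at $i$ to those
at $j$, and we need only check that every other matching has weight zero. Suppose
$M_{ll'}>0$, where $l$ is the label of one path at $i$ and $l'$ is that of another at
$j$. Then $T^{(x[i,j+n))}$ has a positive entry from the state of the first path at
time $i$ to the state of the second at time $j+n$. By Eq.~(\ref{eq:posterior}), a path
could change strands with positive probability, which is impossible.

Finally, for every $x$ and all candidates $i<j$,
\begin{align*}
(\pi a^l)\,M_{ll'}\,(b^{l'}\mathbf 1)\le\P(x[i,j+n))\le\P(x[i,j)) ~.
\end{align*}
The outer factors on the left are positive constants, so Property 4 follows. The left
side also bounds the joint probability that $X[i,j)=x[i,j)$, that $i$ and $j$ are
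candidates, and that the true hidden path has labels $l$ and $l'$ there. A path chosen
uniformly from our $d$ paths has, jointly with $X$, the law of the true one. If
$i,j\in\xi$ and $Y(i,j)^{1/d}\le f(X[i,j))$, then one of the $d$ paths has labels with
$M_{ll'}\le f(X[i,j))$. Summing over words and labels bounds the probability of this
event by a constant times the sum of $f$. This is Property 5.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Heller} A.~Heller. On stochastic processes derived from Markov chains.
\emph{Ann. Math. Statist.}, 36:1286--1291, 1965.

\bibitem{BP} M.~Boyle and K.~Petersen. Hidden Markov processes in the context of
symbolic dynamics. arXiv:0907.1858.

\bibitem{TC} N.~F. Travers and J.~P. Crutchfield. Infinite excess entropy processes
with countable-state generators. \emph{Entropy}, 16:1396--1413, 2014.
arXiv:1111.3393.

\bibitem{Deb} {\L}.~D\k{e}bowski. On hidden Markov processes with infinite excess
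entropy. arXiv:1211.0834.

\bibitem{BB} H.~C.~P. Berbee and R.~C. Bradley. A limitation of Markov representation
for stationary processes. \emph{Stochastic Process. Appl.}, 18:33--45, 1984.

\bibitem{Lalley} S.~P. Lalley. Regenerative representation for one-dimensional Gibbs
states. \emph{Ann. Probab.}, 14:1262--1271, 1986.

\bibitem{Berbee} H.~Berbee. Chains with infinite connections: Uniqueness and Markov
representation. \emph{Probab. Theory Related Fields}, 76:243--253, 1987.

\bibitem{CFF} F.~Comets, R.~Fern\'andez, and P.~A. Ferrari. Processes with long
memory: Regenerative construction and perfect simulation. \emph{Ann. Appl. Probab.},
12:921--943, 2002.

\bibitem{Ruelle} D.~Ruelle. \emph{Thermodynamic Formalism}. Addison-Wesley, 1978.

\bibitem{CU} J.-R. Chazottes and E.~Ugalde. Projection of Markov measures may be
Gibbsian. arXiv:math/0211457.

\bibitem{KLR} C.~K\"ulske, A.~Le~Ny, and F.~Redig. Variational principle for
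generalized Gibbsian measures. arXiv:math/0211250.

\bibitem{FK} C.~M. Fortuin and P.~W. Kasteleyn. On the random-cluster model. I.
\emph{Physica}, 57:536--564, 1972.

\bibitem{Israel} R.~B. Israel. \emph{Convexity in the Theory of Lattice Gases}.
Princeton University Press, 1979.

\bibitem{Kesten} H.~Kesten. On the number of self-avoiding walks.
\emph{J. Math. Phys.}, 4:960--969, 1963.

\bibitem{AN} K.~B. Athreya and P.~Ney. A new approach to the limit theory of recurrent
Markov chains. \emph{Trans. Amer. Math. Soc.}, 245:493--501, 1978.

\bibitem{Num} E.~Nummelin. A splitting technique for Harris recurrent Markov chains.
\emph{Z. Wahrsch. Verw. Gebiete}, 43:309--318, 1978.

\bibitem{AQ} M.~Allahbakhshi and A.~Quas. Class degree and relative maximal entropy.
arXiv:1001.5323.

\bibitem{Petersen} K.~Petersen. \emph{Ergodic Theory}. Cambridge University Press,
1983.

\bibitem{Kneser} H.~Kneser. Sur un th\'eor\`eme fondamental de la th\'eorie des jeux.
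\emph{C. R. Acad. Sci. Paris}, 234:2418--2420, 1952.

\end{thebibliography}

\end{document}
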